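# A Square-Root Law for Accuracy and Stability of Route Flow Solutions to the Traffic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how stable a route flow solution can be guaranteed to be when it is required to be within ε of user equilibrium (UE). For separable, nondecreasing and Lipschitz link costs, an entropy-regularized assignment has excess cost at most ε and is Lipschitz in the travel demand. Its constant is of order $\varepsilon^{-1/2}$, times a factor polynomial in the network size, total demand and cost slopes. The main result is that no selection rule or algorithm can improve this exponent. For every small ε we construct a network with three origins, $O(\log^2(1/\varepsilon))$ links and BPR costs on which the following holds. A random demand change of size $\sqrt\varepsilon$ times a power of $\log(1/\varepsilon)$ forces a constant change in a select link result, with probability at least 0.9, whichever ε-accurate solutions are reported. The UE link flows remain stable, and the conclusion survives perturbations of all data that are inverse polynomial in the network size. For strongly monotone costs, the same exponent governs changes in cost parameters.

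**Keywords:** traffic assignment; stability; convergence gap; select link analysis; entropy

## 1 Introduction

The user-equilibrium traffic assignment problem (UE-TAP) of Beckmann, McGuire & Winsten (1956) predicts how travel demand spreads over a congested network. Its solutions serve largely to compare scenarios, and many comparisons need more than total link flows. Select link analysis, for example, asks where the users of a link come from. Such questions are answered from route flows, which the UE conditions usually leave undetermined.

Lu & Nie (2010) showed that the route flow returned by a standard algorithm can jump when the inputs change slightly. They also proved that, for continuous and strictly monotone costs, the maximum entropy UE (MEUE) route flow of Rossi, McNeil & Hendrickson (1989) is continuous in the demand and the cost parameters. The accepted remedy for instability accordingly has two parts. One solves the problem to a small gap (Boyce, Ralevic-Dekic & Bar-Gera 2004), and one selects a route flow by entropy or proportionality (Bar-Gera 2010, Bar-Gera, Boyce & Nie 2012).

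Continuity does not say how small a change of inputs must be to be harmless. Moreover, assignments are solved only to a tolerance. We therefore consider all *rules* that attach to each input a feasible route flow with error at most ε, and ask how small the Lipschitz constant of such a rule can be. A rule may be the output of any algorithm, followed by any post-processing that respects the tolerance. For link flows under strongly monotone Lipschitz costs, accuracy is compatible with stability, since the exact solution is Lipschitz (Yen 1995). For route flows we show that the two requirements can conflict, and we find the worst-case rate of exchange between them.

The paper has three aims.

1. To give a rule that uses only routes within ε of the shortest and has Lipschitz constant of order $\varepsilon^{-1/2}$ (Theorem 1). This holds for demand changes under separable nondecreasing Lipschitz costs, and for cost changes under strong monotonicity. The other factors in the constant are explicit and polynomial.
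2. To prove a matching lower bound for every rule (Theorem 6). It holds on a family of networks with three origins and $O(n^2)$ links, for ε down to $4^{-n}$. It applies to most pairs of nearby scenarios along a segment of demands, and it needs only that the Beckmann objective be nearly optimal.
3. To conclude that on these networks the best Lipschitz constant is $\varepsilon^{-1/2}$, up to powers of $n$, for each of three standard error measures and for $4^{-n}\le\varepsilon\le n^{-25}$ (Corollary 8).

The first result follows from a standard regularization argument. The second is the main contribution.

The closest earlier lower bounds that we know are those of Englert, Franke & Olbrich (2010). They show that an arbitrarily small demand change can force all travelers to change routes, and that link flow changes admit no uniform bound with several OD pairs. Their examples concern exact equilibria at specially chosen inputs. Straszak & Vishnoi (2019) bound the sensitivity of maximum entropy distributions to their marginals, with constants that depend on the facets of the underlying polytope. Li, Chen & Jin (2026) and Cheng & Jiang (2026) study the error in total cost caused by approximate equilibration. In parametric optimization, the order $\varepsilon^{-1/2}$ is known for the number of pieces of an approximate solution path (Mairal & Yu 2012, Giesen, Müller, Laue & Swiercy 2012). These results do not determine how sensitive an approximate route flow must be.

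Section 2 illustrates the mechanism with a small linear program. Section 3 contains the results and proofs, and Section 4 discusses their use and their limits.

## 2 An illustrative example

### 2.1 Justification

The mechanism is easiest to see without a network. Given an input $s\in[-1,1]$, consider the linear program

$$\min\ \sum_{k=1}^n 4^{-k}v_k\quad\text{s.t.}\quad v_0=s,\qquad v_k\ge \pm 2v_{k-1}-1\quad(k=1,\dots,n).\tag{1}$$

It comes from the sawtooth approximation of a parabola (Yarotsky 2017), which Beach, Hildebrand & Huchette (2022) used in optimization models.

Raising $v_k$ by $t$ permits $v_{k+j}$ to fall by at most $2^jt$, and $\sum_{j=1}^{n-k}2^j4^{-j}<1$. The optimal solution therefore satisfies $v_k=2|v_{k-1}|-1$. Each level doubles a small change of input, while its weight in the objective falls by a factor of four.

### 2.2 Results

Table 1 takes $n=9$ and changes $s$ from $1/3$ to $1/3+2^{-10}$. The optimal $v_9$ moves by $1/2$. The last row is a feasible solution that hides this response, at an objective error of $2^{-19}$.

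**Table 1: Solutions of (1)**

| Solution | $v_0$ | $v_1$ | $v_3$ | $v_5$ | $v_7$ | $v_8$ | $v_9$ | Error |
|---|---|---|---|---|---|---|---|---|
| Base, optimal | 0.3333 | −0.3333 | −0.3333 | −0.3333 | −0.3333 | −0.3333 | −0.3333 | 0 |
| Perturbed, optimal | 0.3343 | −0.3314 | −0.3255 | −0.3021 | −0.2083 | −0.5833 | 0.1667 | 0 |
| Perturbed, inexact | 0.3343 | −0.3314 | −0.3255 | −0.3021 | −0.2083 | −0.3333 | −0.3333 | $2^{-19}$ |

The example suggests that an error well below $4^{-k}$ exposes an amplification of $2^k$. Three obstacles separate this observation from a theorem on traffic. Congestion costs penalize deviations but do not impose equations. Weights as small as $4^{-k}$ cannot be entered as data, because a slight perturbation would erase them. Finally, the oscillations must be invisible in the link flows, which are stable. Section 3 deals with all three and does not rely on the present section.

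## 3 Stability analysis

Theorem 1 gives the upper bound. Lemma 2 shows how a network can encode linear equations. Lemmas 3 to 5 describe the exact and approximate equilibria of one such network. Theorem 6 then gives the lower bound, and Corollaries 7 and 8 complete the comparison.

We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum norms, and $\mathbf 1$ for a vector of ones.

### 3.1 Notations and measures of accuracy

We largely follow the notation of Lu & Nie (2010). A network has $\alpha$ links. Each origin-destination (OD) pair $w$ has a nonempty set $\mathcal P_w$ of routes, which are simple paths. Let $R_w=|\mathcal P_w|$ and $R=\max_wR_w$, and let $\ell$ be the largest number of links on a route. The OD-route and link-route incidence matrices are $\Lambda$ and $\Delta$.

A *route vector* is any real vector $q$ indexed by routes. It is *feasible* for the demand $d$ if $q\ge0$ and $\Lambda q=d$. Its link flow is $x=\Delta q$. The link cost function is $f(u,x)$, and we omit the parameter $u$ when it is fixed. The route costs are $C=\Delta^Tf(u,x)$, and the least OD costs are $\tau_w=\min_{p\in\mathcal P_w}C_p$.

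Let $D=\sum_wd_w$. The maximum and average excess costs of a feasible $q$ are

$$\operatorname{MEC}(q)=\max\{C_p-\tau_w: p\in\mathcal P_w,\ q_p>0\},\qquad \operatorname{AEC}(q)=\frac1D\sum_w\sum_{p\in\mathcal P_w}q_p(C_p-\tau_w).$$

The relative gap is AEC divided by a mean trip cost. If the costs are separable, continuous and nondecreasing, a UE link flow $x^*$ minimizes the Beckmann function $B(x)=\sum_a\int_0^{x_a}f_a$, and we put

$$\operatorname{OBJ}(q)=\big(B(x)-B(x^*)\big)/D.$$

All three measures are taken to be zero if $D=0$. Convexity gives $B(x)-B(x^*)\le\langle f(x),x-x^*\rangle\le \langle C,q\rangle-\langle\tau,d\rangle$, so

$$\operatorname{OBJ}(q)\le\operatorname{AEC}(q)\le\operatorname{MEC}(q).\tag{2}$$

We obtain an upper bound for the most demanding measure and a lower bound for the least demanding one.

### 3.2 Stability of entropy-regularized route flows

Fix $\theta>0$ and $\iota\in\{0,1\}$. Given route costs $C$, let the shares $(\rho_p)_{p\in\mathcal P_w}$ minimize

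$$\sum_{p\in\mathcal P_w}\Big[\theta C_p\rho_p+\big(\rho_p+\iota/R_w\big)\ln\big(\rho_p+\iota/R_w\big)\Big]\tag{3}$$

over the probability simplex. A *regularized route flow* is a flow $q_p=d_w\rho_p$ whose shares solve (3) for its own route costs.

For $\iota=0$ this is the logit stochastic equilibrium of Fisk (1980). For $\iota=1$ expensive routes receive no flow, much as in the bounded choice model of Watling, Rasmussen, Prato & Nielsen (2018). That a strongly convex perturbation makes flows Lipschitz is well known; see, e.g., Fosgerau & Sørensen (2026). We need the dependence of the constant on ε.

**Theorem 1.** *Fix $\varepsilon>0$ and $\bar D>0$, and let $\theta=\ln(R+1)/\varepsilon$. Suppose that $f(u,\cdot)$ is continuous and monotone on $X=[0,\bar D]^\alpha$ for each $u$. For each $u$ and each $d\geq 0$ with total at most $\bar D$, there is a unique regularized route flow $q(u,d)$. It has $\operatorname{AEC}\le\varepsilon$ if $\iota=0$, and $\operatorname{MEC}\le\varepsilon$ if $\iota=1$. In both cases the following hold.*

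*(a) If $L\langle f(u,x)-f(u,x'),x-x'\rangle\ge\|f(u,x)-f(u,x')\|^2$ on $X$ for some $L>0$, then*

$$\|q(u,d)-q(u,d')\|_1\le\Big(1+\sqrt{\bar D\ell L\ln(R+1)/(2\varepsilon)}\Big)\|d-d'\|_1 .$$

*(b) If $f(u,\cdot)$ is strongly monotone on $X$ with modulus $\mu$, and $\|f(u,x)-f(u',x)\|\le\kappa\|u-u'\|$ on $X$, then*

$$\|q(u,d)-q(u',d)\|_1\le\kappa\sqrt{\bar D\ln(R+1)/(2\mu\varepsilon)}\ \|u-u'\|.$$

The hypothesis of (a) holds for separable nondecreasing costs with slopes at most $L$ on $[0,\bar D]$, and hence for BPR functions. Also $\ln(R+1)\le\alpha$, even if the routes are exponentially many.

*Proof.* The minimizer of (3) is unique and continuous in $C$, so a regularized flow exists by Brouwer's theorem. Put $\bar\rho_p=\rho_p+\iota/R_w$. By optimality, $\theta C_p+\ln\bar\rho_p$ attains its least value over $\mathcal P_w$ at every route with $\rho_p>0$. Comparing such a route with a shortest route gives

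$$\theta(C_p-\tau_w)\le\ln(1+\iota/R_w)-\ln\bar\rho_p .$$

For $\iota=1$ the right side is at most $\ln(R_w+1)$. For $\iota=0$ its average with weights $\rho_p$ is at most $\ln R_w$. This proves the accuracy claims.

Now take regularized flows $q,q'$ for $(u,d)$ and $(u',d')$, with link flows $x,x'$ and link costs $c,c'$. Put $\hat q_p=d_w\rho'_p$ and $e=\Delta(q'-\hat q)$. Then $\|q'-\hat q\|_1=\|d-d'\|_1$ and $\|e\|\le\sqrt\ell\,\|d-d'\|_1$. Adding the variational inequalities for the two minimizers of (3), with weights $d_w$, gives

$$J:=\sum_wd_w\sum_{p\in\mathcal P_w}(\rho_p-\rho_p')(\ln\bar\rho_p-\ln\bar\rho'_p)\le-\theta\langle c-c',\,x-x'+e\rangle.\tag{4}$$

For positive numbers, $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$. Since $\sum_{p\in\mathcal P_w}(\bar\rho_p+\bar\rho'_p)\le4$, two applications of the Cauchy–Schwarz inequality give

$$\|q-\hat q\|_1^2\le2\bar DJ.\tag{5}$$

If the inputs coincide, monotonicity and (4) give $J\le0$, which proves uniqueness. In case (a),

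$$J/\theta\le-\|c-c'\|^2/L+\|c-c'\|\,\|e\|\le L\|e\|^2/4 .$$

In case (b) we have $e=0$ and

$$J/\theta\le-\mu\|x-x'\|^2+\kappa\|u-u'\|\,\|x-x'\|\le\kappa^2\|u-u'\|^2/(4\mu).$$

Both bounds follow from (5) and the triangle inequality. □

### 3.3 Networks that encode linear equations

Itai (1978) and De Loera & Onn (2006) showed that multicommodity flows and three-way tables with prescribed margins can represent arbitrary linear programs. The construction below follows that idea. We also need an error estimate, because link flows in the UE-TAP are not prescribed.

Let $A$ be an integer matrix with no zero row or column, whose rows do not add up to the zero vector. Append a row $*$ so that every column sums to zero. For each column $j$, form a list of even length $2M_j$ in which each row $i$, including $*$, appears $|A_{ij}|$ times. It occupies odd positions if $A_{ij}>0$ and even positions if $A_{ij}<0$. The network has three layers.

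- There are three origins, numbered 1, 2, 3.
- There is a *hub* $(j,l)$ for each position $l$ of each list $j$. Every origin has a link to every hub.
- Each row $i$, including $*$, is a destination of *type* 3. It has a link from hub $(j,l)$ whenever position $l$ of list $j$ holds $i$.
- For each $(j,l)$ there is an *auxiliary* destination with links from hubs $(j,l)$ and $(j,l+1)$, where positions are counted modulo $2M_j$. It has type 1 if $l$ is odd and type 2 if $l$ is even.

Each destination forms an OD pair with the two origins whose numbers differ from its type.

Every hub leads to one destination of each type. It therefore lies on six links and six routes, and its routes are indexed by the pairs (origin $o$, type $o'$) with $o\ne o'$. Every route has two links. Every link carries exactly two routes, and every auxiliary OD pair has exactly two routes. The number of links is at most $12\sum|A_{ij}|$, summed over the original rows.

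For a vector $\zeta$ indexed by columns, define the route vector $\Gamma\zeta$ as follows. At hub $(j,l)$ it equals $(-1)^{l-1}\zeta_j$ on the three routes with $o\equiv o'+1 \pmod 3$, and the negative of this on the other three. Let $p_j$ be the route from origin 3 through hub $(j,1)$ to its destination of type 2.

For a row $i\neq *$, let $g_i$ be the demand change that equals $+1$ on the OD pairs $(1,i)$ and $(2,*)$, and $-1$ on $(2,i)$ and $(1,*)$. It leaves all origin and destination totals unchanged. Let $G$ have columns $g_i$. From now on $A$ denotes the original matrix, without row $*$. Then

$$(\Gamma\zeta)_{p_j}=\zeta_j,\qquad\Delta\Gamma\zeta=0,\qquad\Lambda\Gamma\zeta=GA\zeta.\tag{6}$$

Indeed, the two routes on any link have opposite signs, and so do the two routes of any auxiliary OD pair. At a row destination $i$, the routes from origin 1 add up to $\sum_jA_{ij}\zeta_j$, and those from origin 2 add up to its negative.

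**Lemma 2.** *Let $\phi$ be a route vector and $b$ a vector indexed by the rows of $A$. Put $\zeta_j=\phi_{p_j}$ and $\eta=\|\Delta\phi\|_1+\|\Lambda\phi-Gb\|_1$. Then*

$$\|\phi-\Gamma\zeta\|_\infty\le\eta,\qquad\|A\zeta-b\|_\infty\le\alpha\eta .$$

*Proof.* Let $e=\phi-\Gamma\zeta$. By (6), $e_{p_j}=0$ and $\Delta e=\Delta\phi$. On auxiliary OD pairs, $\Lambda e=\Lambda\phi-Gb$.

Call two routes adjacent if they are the two routes on a link or the two routes of an auxiliary OD pair. The six routes at a hub form a cycle under this relation, and auxiliary OD pairs connect consecutive hubs of a list. Hence each route is joined to some $p_j$ by a chain that uses no link or OD pair twice. For adjacent routes, $|e_{p'}|\le|e_p|+|e_p+e_{p'}|$, and $e_p+e_{p'}$ is the corresponding entry of $\Delta e$ or $\Lambda e$. Summing along the chain gives $\|e\|_\infty\le\eta$.

For a row $i$, we have $(A\zeta-b)_i=(\Lambda\phi-Gb)_{(1,i)}-(\Lambda e)_{(1,i)}$. The OD pair $(1,i)$ has at most $\alpha/6$ routes, which gives the second bound. □

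### 3.4 Equilibria of the folding network

From here on, $n$ exceeds a sufficiently large absolute constant, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Put

$$\lambda=2-2/n,\qquad m=\lceil\log_4n^7\rceil,\qquad\beta=4^{-m},\qquad\delta=n^{-11},\qquad\mu=1/50 .$$

Thus $n^{-7}/4<\beta\le n^{-7}$. Let $\zeta$ have the components $v_k$ for $0\le k\le n$, $\sigma_k^\pm-1$ for $1\le k\le n$, and $z_l$ for $1\le l\le m+n$. Write $A\zeta=b(s)$ for the system

$$
\begin{aligned}
&(\mathrm I)&& v_0=s,\\
&(\mathrm F_k^\pm)&& nv_k\mp(2n-2)v_{k-1}-n(\sigma_k^\pm-1)=0&&(1\le k\le n),\\
&(\mathrm S_l)&& 4z_l-z_{l+1}-v_{l-m}=0&&(1\le l\le m+n),\\
&(\mathrm T)&& z_1=-\beta .
\end{aligned}
$$

In $(\mathrm S_l)$ we omit $z_{m+n+1}$, and we omit $v_{l-m}$ when $l\le m$.

With $\sigma^\pm_k\ge0$, the rows F are the constraints of (1) with slope $\lambda$. The rows S form a multiple of its objective. Row T sets an unattainable target for that objective, and congestion will push the flows toward this target.

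The *folding network* $\mathcal G_n$ is the network of Section 3.3 for this matrix. It has $\alpha=O(n^2)$ links. The routes $p_j$ belonging to the $2n$ columns $\sigma_k^\pm-1$ are called *slack routes*. Every OD pair has a route that is not a slack route.

Let $\bar q$ equal 1 on slack routes and 5 on all other routes. Put $\bar x=\Delta\bar q$, whose entries are 6 or 10, and $\bar d=\Lambda\bar q-\beta g_{\mathrm T}$. We call data $(f,d^0)$ *admissible* if

- the costs $f_a$ are separable, continuous and nondecreasing on $\mathbb R_+$;
- the difference quotients of $f_a$ on $[\bar x_a-1,\bar x_a+1]$ lie in $[\mu,1]$;
- $\|f(\bar x)-\mathbf 1\|\le\delta$ and $\|d^0-\bar d\|_1\le\delta$.

For example, the BPR functions

$$f_a(x_a)=\frac1{1.15}\Big[1+0.15\,(x_a/\bar x_a)^4\Big]\tag{7}$$

with $d^0=\bar d$ are admissible. They remain so if every free flow time, capacity and demand is changed by at most $n^{-14}$.

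Fix admissible data. The scenarios to be compared are the demands

$$d(s)=d^0+s\,g_{\mathrm I},\qquad -1\le s\le1 .$$

They are positive, and their total is $D=O(n^2)$.

For any route vector $q$ with $\Lambda q=d(s)$, define $\zeta_j=q_{p_j}-\bar q_{p_j}$ and the residual $r=A\zeta-b(s)$. Thus $\sigma_k^\pm$ are the flows on the slack routes, and $5+v_k$ is the flow on the route of column $v_k$. Lemma 2 gives

$$\|q-\bar q-\Gamma\zeta\|_\infty\le\eta,\qquad\|r\|_\infty\le\alpha\eta,\qquad\text{where }\eta\le\sqrt\alpha\,\|\Delta q-\bar x\|+\delta.\tag{8}$$

For two such vectors, belonging to $s$ and $s'$, it gives

$$\|r-r'\|_\infty\le\alpha^{3/2}\|\Delta q-\Delta q'\|.\tag{9}$$

Write $r_k^\pm$ for the residual of row $\mathrm F_k^\pm$. These rows say that $v_0=s+r_{\mathrm I}$ and, for each sign,

$$v_k=\pm\lambda v_{k-1}-1+\sigma_k^\pm+r_k^\pm/n.\tag{10}$$

Consequently,

$$v_k=\max_\pm\big(\pm\lambda v_{k-1}+r_k^\pm/n\big)-1+\min_\pm\sigma_k^\pm.\tag{11}$$

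The rows S give

$$z_1=\beta\sum_{k=1}^n4^{-k}v_k+\sum_l4^{-l}r_{\mathrm S_l}.\tag{12}$$

**Lemma 3.** *For each $s\in[-1,1]$ there is a UE route flow $q(s)$ for $d(s)$, with link flow $x(s)$, that has the following properties.*

*(a) $\|x(s)-\bar x\|=O(n^{-7})$, and $|v_k|\le1+1/n$ for all $k$. Every route other than a slack route carries at least one unit.*

*(b) The excess costs $\nu_k^\pm$ of the slack routes satisfy $\nu_k:=\nu_k^++\nu_k^-=\Omega(n^{-21}4^{-k})$. In particular, $\min_\pm\sigma_k^\pm=0$ for every $k$.*

*Proof.* We solve a relaxed problem and then show that its solution is an equilibrium.

*Step 1: the relaxed problem.* Replace $f_a$ outside $[\bar x_a-1,\bar x_a+1]$ by its continuous extension to $\mathbb R$ with slope $\mu$. Minimize the resulting Beckmann function over route vectors with $\Lambda q=d(s)$, imposing nonnegativity only on the slack routes. The possible link flows form a nonempty polyhedron, and the objective is strongly convex in the link flow. Hence a minimizer $q$ exists.

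Let $x=\Delta q$, and let $c$ be its link costs. There are multipliers $\tau$ and $\nu\ge0$, with $\nu$ supported on the slack routes, such that

$$\Delta^Tc=\Lambda^T\tau+\nu,\qquad\langle\nu,q\rangle=0.\tag{13}$$

Every route has two links. Thus any route vector $q'$ with $\Lambda q'=d(s)$ satisfies

$$\langle c-\mathbf 1,\Delta q'-x\rangle=\langle c,\Delta q'-x\rangle=\langle\nu,q'\rangle.\tag{14}$$

Put $\xi=x-\bar x$. Admissibility gives $\|c-\mathbf 1\|\le\|\xi\|+\delta$ and $\langle c-\mathbf 1,\xi\rangle\ge\mu\|\xi\|^2-\delta\|\xi\|$. Therefore

$$\mu\|\xi\|^2\le\delta\|\xi\|+(\|\xi\|+\delta)\|\Delta q'-\bar x\|-\langle\nu,q'\rangle.\tag{15}$$

We construct comparison vectors $q'$ as follows. Choose $v'_0=s$ and any $v'_1,\dots,v'_n$, and complete them to a vector $\zeta'$ that satisfies all rows except possibly T. By (6), the demand of $\bar q+\Gamma\zeta'$ differs from $d(s)$ by at most $\delta+4|z'_1+\beta|$ in the sum norm. Correct the difference on routes that are not slack routes. The resulting $q'$ has the slack flows prescribed by $\zeta'$, and

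$$\|\Delta q'-\bar x\|\le2\delta+8|z'_1+\beta|.\tag{16}$$

*Step 2: the size of $\xi$.* Choose $v'_k=\lambda|v'_{k-1}|-1$. Then $|v'_k|\le1$, the slack flows are nonnegative, and $|z'_1|\le\beta/3$. By (15) and (16), $\mu\|\xi\|^2\le14\beta\|\xi\|+13\beta^2$. Hence $\|\xi\|=O(\beta)$. In (8) we now have $\eta=O(n^{-6})$ and $\|r\|_\infty=O(n^{-4})$.

On the other hand, $\|r\|_\infty>\beta/10$. Otherwise (11) would give $v_k\ge-1.1$ for $k\ge1$, and (12) would give $z_1\ge-0.4\beta$, whereas row T would give $z_1\le-0.9\beta$. Since $\alpha\delta=O(n^{-9})$, it follows from (8) that

$$\|\xi\|=\Omega(\beta n^{-3})=\Omega(n^{-10}).\tag{17}$$

*Step 3: the multipliers.* Let $y=G^T\tau$. Take the inner product of the first equation in (13) with $\Gamma\zeta'$, for arbitrary $\zeta'$. By (6), we obtain $(A^Ty)_j=-\nu_{p_j}$ for every column $j$.

The slack columns give $ny_{\mathrm F_k^\pm}=\nu_k^\pm$. The columns $z_l$ with $l\ge2$ give $y_{\mathrm S_l}=y_{\mathrm S_{l-1}}/4$, so $y_{\mathrm S_{m+k}}=\psi4^{-k}$ for some number $\psi$. The column $v_k$ then gives

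$$\nu_k=\psi4^{-k}+\lambda(\nu_{k+1}^+-\nu_{k+1}^-)\qquad(1\le k\le n),$$

where $\nu^\pm_{n+1}=0$. The case $k=n$ shows that $\psi\ge0$. Also $|\nu_k-\psi4^{-k}|\le\lambda\nu_{k+1}$. Backward induction yields $\nu_k\le\psi4^{-k}\cdot4/(4-\lambda)$, and substituting this bound yields $\nu_k\geq\psi4^{-k}(4-2\lambda)/(4-\lambda)$. Thus

$$\psi4^{-k}/n\le\nu_k\le2\psi4^{-k}.\tag{18}$$

To bound $\psi$, choose $v'_1=-4$ and $v'_k=0$ for $k\ge2$. Then $z'_1=-\beta$, and all slack flows of $q'$ are at least $-7$. By (15), (16) and (18),

$$\mu\|\xi\|^2\le3\delta\|\xi\|+2\delta^2+7\sum_k\nu_k\le3\delta\|\xi\|+2\delta^2+5\psi .$$

Since $\delta=n^{-11}$, (17) gives $\psi=\Omega(n^{-20})$. The bound in (b) follows from (18). Complementarity then gives $\min_\pm\sigma_k^\pm=0$.

*Step 4: feasibility.* We have $|v_0|\le1+1/n$. By (11), $v_k$ is within $1/n$ of $\lambda|v_{k-1}|-1$. Since $\lambda(1+1/n)\le2$, induction gives $|v_k|\le1+1/n$ for all $k$. Then (10) gives $|\sigma_k^\pm-1|\le3.5$, and the rows S give $|z_l|\le1$.

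By (8), every route other than a slack route carries at least $5-3.5-\eta\ge1$. Thus $q$ is feasible. Its link flows lie where the costs were not modified. Finally, (13) states that $q$ is a UE route flow with least OD costs $\tau$ and excess costs $\nu$. □

Write $v_k(s)$ and $r(s)$ for the quantities belonging to $q(s)$. The next lemma shows that every sufficiently accurate solution reproduces the first levels of the recursion.

**Lemma 4.** *Let $\tilde q$ be feasible for $d(s)$, with $\operatorname{OBJ}(\tilde q)\le\varepsilon\le n^{-24}$. Then, for $0\le k\le n$,*

$$|\tilde v_k-v_k(s)|=O\big(n^42^k\sqrt\varepsilon+n^{23}4^k\varepsilon\big).$$

*Moreover, $q(s)$ is the only UE route flow for $d(s)$.*

*Proof.* Let $\tilde x=\Delta\tilde q$, $x=x(s)$ and $c=f(x)$. By (14),

$$D\varepsilon\ge B(\tilde x)-B(x)=\langle\nu,\tilde q\rangle+\sum_a\int_{x_a}^{\tilde x_a}\big(f_a(t)-c_a\big)\,dt .$$

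The first term is nonnegative. Since $|x_a-\bar x_a|\le1/2$, each integral is at least $\frac\mu2\min(|\tilde x_a-x_a|,1/2)^2$. As $D\varepsilon<\mu/8$, we get $\|\tilde x-x\|^2\le2D\varepsilon/\mu$. By (9),

$$\|\tilde r-r(s)\|_\infty=O(n^4\sqrt\varepsilon).$$

The first term is also at least $\nu_k\min_\pm\tilde\sigma_k^\pm$. By Lemma 3(b),

$$0\le\min_\pm\tilde\sigma_k^\pm=O(n^{23}4^k\varepsilon).$$

Subtracting the two instances of (11) gives

$$|\tilde v_k-v_k(s)|\le2|\tilde v_{k-1}-v_{k-1}(s)|+O\big(n^4\sqrt\varepsilon+n^{23}4^k\varepsilon\big).$$

Since $|\tilde v_0-v_0(s)|=O(n^4\sqrt\varepsilon)$, iteration proves the estimate.

For $\varepsilon=0$, the two flows have the same link flow, the same residual and the same $v_k$. The rows F and S show that they have the same $\zeta$. Lemma 2, applied to their difference with $b=0$, shows that they coincide. □

### 3.5 Instability of accurate route flows

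The residuals depend on $s$, and for some inputs they cancel the expansion in (10). We show that such inputs are rare.

We use a standard consequence of Riesz's rising sun lemma (Stein & Shakarchi 2005, Chapter 3). Let $Y$ be continuous and nondecreasing on a compact interval, with total increase $V$, and let $\chi>0$. Then the points $s$ for which $|Y(s')-Y(s)|>\chi|s'-s|$ for some $s'$ form a relatively open set of measure at most $2V/\chi$.

**Lemma 5.** *The link flow satisfies $\|x(s)-x(s')\|\le400|s-s'|$, and each $v_k(\cdot)$ is continuous. There is a set $Z\subset[-1,1]$ of measure $O(1/n)$ with the following property. For each $k\le n$, the complement of $Z$ is the union of $2^k$ Borel sets, within each of which*

$$|v_k(s)-v_k(s')|\ge\tfrac12\lambda^k|s-s'|.\tag{19}$$

*Proof.* Let $Y(s)=\langle g_{\mathrm I},\tau(s)\rangle$. Use primes for quantities at $s'$. Subtracting the two instances of (13) gives

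$$\mu\|x-x'\|^2\le\langle c-c',x-x'\rangle=\langle\tau-\tau',d(s)-d(s')\rangle-\langle\nu,q'\rangle-\langle\nu',q\rangle\le\big(Y(s)-Y(s')\big)(s-s').\tag{20}$$

Hence $Y$ is nondecreasing.

No route to a row destination is a slack route. So $Y$ is a signed sum of the costs of four fixed routes, two with each sign. It follows that

$$|Y(s)|\le8\|c-\mathbf 1\|=O(n^{-7}),\qquad|Y(s)-Y(s')|\le8\|x-x'\|.$$

Together with (20), the second bound gives the Lipschitz constant $8/\mu=400$. In particular $Y$ is continuous. By (9) and (11), so are $r(\cdot)$ and $v_k(\cdot)$, and by (10) so are the slack flows.

Let $Z$ be the exceptional set for $Y$ with $\chi=\mu/(16\alpha^3)$. Its measure is $O(n^{-7}\alpha^3)=O(1/n)$. For $s\notin Z$ and any $s'$, (20) and (9) give

$$\|r(s)-r(s')\|_\infty\le|s-s'|/4 .$$

Give each level $j\le k$ the sign $+$ if $\sigma_j^+=0$, and the sign $-$ otherwise. By Lemma 3(b), the slack flow with the chosen sign vanishes. Group the points outside $Z$ by their $k$ signs. If $s$ and $s'$ belong to the same group, subtracting (10) at each level gives

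$$|v_k(s)-v_k(s')|\ge\lambda^k\Big(|s-s'|-\|r(s)-r(s')\|_\infty\Big(1+\frac1n\sum_{j\ge1}\lambda^{-j}\Big)\Big).$$

The last factor is at most 2, which proves (19). □

We can now prove the main result. It concerns all accurate solutions at once, so it assumes nothing about how they are computed.

**Theorem 6.** *There are absolute constants $n_0$ and $C_0$ with the following property. Let $n\ge n_0$ and $9\cdot2^{-n}\le h\le1/2$. There is a route $p$ of $\mathcal G_n$ such that the following holds for all admissible data and all $\gamma>0$.*

*Draw $s$ uniformly from $[-1/2,1/2]$, and independently draw $s'-s$ uniformly from $[-h,h]$. With probability at least $1-24\gamma-C_0/n$,*

$$|\tilde q_p-\tilde q'_p|\ge\gamma$$

*for every $\tilde q$ feasible for $d(s)$ and every $\tilde q'$ feasible for $d(s')$ that satisfy*

$$\operatorname{OBJ}(\tilde q)\le h^2n^{-24},\qquad\operatorname{OBJ}(\tilde q')\le h^2n^{-24}.$$

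The route $p$ is the only route from origin 3 on its second link. Its flow is therefore the result of a select link analysis.

*Proof.* Let $k$ be the least integer with $9\cdot2^{-k}\le h$. Then $1\le k\le n$ and $2^k<18/h$. Let $p$ be the route of column $v_k$. Since $(1-1/n)^{-n}\le3$, we have $\lambda^{-k}\le3\cdot2^{-k}$.

We first bound the probability that $|v_k(s)-v_k(s')|\le\gamma$. The density of $s'$ is at most 1, so $s'\in Z$ with probability $O(1/n)$.

Let $E$ be one of the $2^k$ sets in Lemma 5. Since $|v_k|\le3/2$, (19) shows that $E$ has diameter at most $6\lambda^{-k}\le2h$. The points $s$ within distance $h$ of $E$ therefore have measure at most $4h$. For each such $s$, (19) also shows that

$$\{s'\in E:|v_k(s')-v_k(s)|\le\gamma\}$$

has diameter at most $4\gamma\lambda^{-k}$. The joint density of $(s,s')$ is $1/(2h)$ on its support. Summing over the sets $E$ gives

$$\Pr\big(|v_k(s)-v_k(s')|\le\gamma\big)\le2^k\,\frac{4h\cdot4\gamma\lambda^{-k}}{2h}+O(1/n)\le24\gamma+O(1/n).\tag{21}$$

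Apply Lemma 4 with $\varepsilon=h^2n^{-24}$. As $2^k<18/h$, the flows $\tilde q_p$ and $\tilde q'_p$ are within $O(1/n)$ of $5+v_k(s)$ and $5+v_k(s')$, respectively. The theorem follows from (21), with $\gamma$ increased by the sum of these two error bounds. □

Given a small ε, take $n=\lceil\log_4(1/\varepsilon)\rceil$, $h=n^{12}\sqrt\varepsilon$ and $\gamma=1/250$. This yields the statement in the abstract.

The same instability can be caused by a change of costs alone.

**Corollary 7.** *On $\mathcal G_n$, fix the demand at $\bar d$ and let $f_a(x_a)=1+(x_a-\bar x_a)/20$. There is a vector $e$ with four nonzero entries, each $\pm1/20$, such that Theorem 6 holds with the demands $d(s),d(s')$ replaced by the cost functions $f+se$ and $f+s'e$.*

*Proof.* The data $(f,\bar d)$ are admissible. Choose one hub leading to destination I and one leading to $*$. There is a route vector $\phi$ with $\Lambda\phi=g_{\mathrm I}$ that equals $\pm1$ on the four routes from these hubs' origins 1 and 2 to those destinations, and vanishes elsewhere. Its link flow is $\pm1$ on the four links from origins 1 and 2 to the two hubs, and zero elsewhere. Put $e=\Delta\phi/20$. Extending $f$ affinely to all real flows, we have $f(x)+se=f(x+s\Delta\phi)$.

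By Lemma 3(a), $q(s)-s\phi$ is feasible for $\bar d$. Under the costs $f+se$ it has the route costs of $q(s)$, so it is an equilibrium.

Suppose that $\tilde q$ is feasible for $\bar d$ and has $\operatorname{OBJ}\le\varepsilon$ under $f+se$. Then $\tilde q+s\phi$ meets the demand $d(s)$ and is nonnegative on the slack routes. Its Beckmann value under $f$ exceeds $B(x(s))$ by at most $D\varepsilon$. The estimate of Lemma 4 used only these three properties. Since $\phi$ vanishes on every route $p_j$, the proof of Theorem 6 applies unchanged. □

To compare the two bounds, give $\mathcal G_n$ the BPR costs (7) and consider all demands with total at most $6\alpha$. Fix one of the measures OBJ, AEC and MEC. Let $K_n(\varepsilon)$ be the infimum of the Lipschitz constants, in the sum norms, of all rules whose error is at most ε at every such demand. Define $K'_n(\varepsilon)$ in the same way for the cost parameter $s\in[-1,1]$ of Corollary 7.

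**Corollary 8.** *For all sufficiently large $n$, for each of the three measures, and for $4^{-n}\le\varepsilon\le n^{-25}$,*

$$n^{-13}\varepsilon^{-1/2}\le K_n(\varepsilon)\le n^5\varepsilon^{-1/2}.$$

*The same bounds hold for $K'_n(\varepsilon)$. In particular, no exponent $a<1/2$ and polynomial $P$ permit a Lipschitz constant of $P(\alpha)\,\varepsilon^{-a}$ on all these networks for all small ε.*

*Proof.* For the upper bounds, use Theorem 1 with $\iota=1$, together with (2). Here $\bar D=O(n^2)$, $\ell=2$ and $R\le\alpha$. For (7), $L=O(n^6)$ on $[0,\bar D]$. For the affine costs, the modulus of strong monotonicity is $1/20$ and $\kappa=1/10$. Both constants are $O(n^4\sqrt{\ln n/\varepsilon})$.

For the lower bounds, use (2) and Theorem 6 or Corollary 7, with $h=n^{12}\sqrt\varepsilon$ and $\gamma=1/50$. The event in the theorem has positive probability. Hence there are two inputs at distance at most $4h$ at which the outputs of every rule differ by at least $1/50$. Each Lipschitz constant is thus at least $1/(200h)$.

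The last assertion follows by taking $\varepsilon=4^{-n}$ and letting $n$ grow. □

## 4 Discussion

The exchange seen in Table 1 also occurs in traffic networks with ordinary cost functions. Hiding an amplification of $2^k$ requires an error of about $4^{-k}$, up to polynomial factors, and Theorem 1 shows that no network satisfying its hypotheses is worse in the exponent. On $\mathcal G_n$, the total link flows give no warning. They stay within $O(n^{-7})$ of fixed values throughout the range of scenarios.

The results also clarify the role of entropy. On $\mathcal G_n$ the UE route flow is unique, so every exact selection of the kind studied by Lu & Nie (2010) returns the same unstable answer. Post-processing an approximate solution by entropy or proportionality preserves its link flows, and hence its objective error, so Theorem 6 still applies. Entropy attains the best exponent when it is also allowed to change the link flows, as in (3). The logit version of that rule is known to approach the MEUE route flow as $\theta$ grows (see Li, Wang, Feng, Xie & Nie 2024). On $\mathcal G_n$, its stability is lost in that limit.

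This suggests choosing the tolerance from the uncertainty of the inputs. Suppose that the demand is known to within $h$ in the sum norm, and that a change of $\gamma>h$ in route flows is acceptable. Under the hypothesis of Theorem 1(a), the regularized flow meets this requirement with

$$\varepsilon=\frac{\bar D\ell L\ln(R+1)}{2}\Big(\frac h{\gamma-h}\Big)^2 .$$

Theorem 6 shows that, for a fixed small $\gamma$, a tolerance below $h^2$ by a polynomial factor can make the requirement impossible to meet.

The lower bound is asymptotic, and we have not optimized its polynomial factors. The networks $\mathcal G_n$ are artificial and nonplanar, so the theorem does not say how often real networks approach the bound. It also remains to determine the best dependence on network size, and whether the rule with $\iota=1$ can be computed efficiently without listing routes.
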